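# Coordinate Descent on Decomposition Bounds Has Bounded Path Length Uniformly in the Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Werner's coordinate descent for decomposition bounds in a discrete exponential family with features in $[0,1]$. We prove that the length of any run is at most a constant times the sum of three terms: the distance between its endpoints, the total variation of the temperature, and the size of any external changes to the parameters. The constant, which is not explicit, depends only on the family and the decomposition. It is the same for all parameters, all update orders and all temperatures, including zero. Hence the iterates converge under every temperature schedule of bounded variation, and the limit is a fixed point if every feature is updated infinitely often. Among bounded schedules, bounded variation is also necessary for all runs to have finite length.

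## 1. Introduction

Werner [1] extended the decomposition bounds of Wainwright et al. [2] from Markov random fields to arbitrary discrete exponential families, and gave a coordinate descent algorithm to decrease them. His main results on this algorithm, Theorems 6 and 7 of [1], concern a single update. At non-zero temperature, a non-trivial update decreases the bound. At zero temperature and for 0-1 features, it does not increase the bound. Convergence was only observed in experiments, and lowering the temperature during the run was suggested without analysis.

We replace these two statements by one inequality about the whole trajectory. It holds with a single constant at zero temperature, at every positive temperature, and during any transition between them.

### 1.1. Upper bounds and coordinate descent

Let $I$ be a finite set of features and $Y\subseteq[0,1]^I$ a finite set. We assume that no feature vanishes on all of $Y$. For $\theta\in\mathbb R^I$ and a temperature $t>0$, put

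$$F_t(\theta)=t\log\sum_{y\in Y}e^{\theta y/t},\qquad m_{i,t}(\theta)=\sum_{y\in Y}y_i\,e^{[\theta y-F_t(\theta)]/t},\qquad n_{i,t}(\theta)=t\log m_{i,t}(\theta).$$

The zero temperature limits are

$$F_0(\theta)=\max_{y\in Y}\theta y,\qquad n_{i,0}(\theta)=\max_{y\in Y:\,y_i>0}\theta y-F_0(\theta).$$

A decomposition $\Delta$ consists of a finite set $S$ of subproblems and, for each $i\in I$, the non-empty set $S_i\subseteq S$ of subproblems containing feature $i$. We consider collections $\Theta=\{\theta^s\mid s\in S\}$ with $\theta^s_i=0$ for $s\notin S_i$. A collection is *feasible* if $\sum_s\theta^s=\theta$, as in [1, §5]. Then

$$U_t(\Theta)=\sum_{s\in S}F_t(\theta^s)$$

is an upper bound on $F_t(\theta)$. The *update* of feature $i$ at temperature $t\ge0$ is

$$\theta_i^s\leftarrow\theta_i^s+\xi^s,\qquad \xi^s=\frac1{|S_i|}\sum_{s'\in S_i}n_{i,t}(\theta^{s'})-n_{i,t}(\theta^s)\qquad\forall s\in S_i. \tag{1}$$

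It preserves feasibility. For $t>0$, and for $t=0$ with 0-1 features, this is the update of Algorithm 1 in [1]. For $t=0$ with real features, it is the limit of that update as $t\to0^+$.

### 1.2. Known convergence results

The closest result is due to Voráček and Werner [3]. They prove that max-sum diffusion, pairwise max-marginal averaging, and more generally a coordinate descent on a maximum of affine functions (with bounded iterates) converge to a fixed point. Their tool is a weighted sum of the sorted function values, which drops in proportion to each step. This gives finite length and termination with precision $\varepsilon$ in $O(1/\varepsilon)$ iterations. The argument is specific to $t=0$. For $t>0$, steps of size $O(t)$ can increase this energy, and the argument does not control their sum.

At a fixed $t>0$ the objective is smooth and convergence rates are known [4, 5, 6], but they depend on $t$ and restrict the order of updates. Savchynskyy et al. [7] reach the optimal value by adapting $t$ to a duality gap. Prescribed schedules have been studied for Sinkhorn's algorithm [8, 9] and for the gradient flow of an exponential penalty [10]. Smoothness and convexity alone cannot give a length bound, since exact coordinate descent on a smooth convex function need not converge [11].

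For relaxed orthogonal projections onto finitely many subspaces of $\mathbb R^n$, taken in any order, the path length is bounded by a theorem of Güntürk and Thao [12]. Its constant depends on the angles between the subspaces. In the local quadratic models of our problem, these angles can be exponentially small in $1/t$.

### 1.3. Contributions

For the setting of §1.1, we prove the following.

- **A length bound uniform in the temperature** (Theorem 1). It holds for any order of updates and tolerates changes of the temperature and of the parameters. It follows from a general theorem on sums of exponentials (Theorem 2).
- **A strictly decreasing quantity** (Theorem 3). One Lipschitz function of $(\Theta,t)$ drops by at least the size of the step in every update, at every $t\ge0$.
- **Convergence under every schedule of bounded variation** (Theorem 4). This covers all non-increasing schedules, however slow or irregular.
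- **A converse** (Theorem 5). On one fixed instance, every bounded schedule of unbounded variation gives a run of infinite length.

Our constants come from compactness arguments. Unlike the zero temperature constant in [3], they are not explicit.

## 2. Notation

All norms are Euclidean, and $\exp$ acts on vectors componentwise. The symbol $C$ denotes a constant whose value may change from line to line.

For a finite set of vectors $z$ and coefficients $c_z>0$, the function

$$(x,t)\mapsto t\log\sum_z c_ze^{\langle z,x\rangle/t}$$

is Lipschitz on $t>0$. Indeed, its gradient in $x$ is a convex combination of the vectors $z$, and its derivative in $t$ is an entropy plus a mean of the numbers $\log c_z$. It extends continuously to $t=0$ as $\max_z\langle z,x\rangle$. In particular, $F_t(\theta)$ and $n_{i,t}(\theta)$ are Lipschitz in $(\theta,t)$ on $t\ge0$.

## 3. Length of the trajectory

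A *run* is a sequence of collections

$$\Theta_{k+1}=\Theta_k+\xi_k+d_k,\qquad k=0,\dots,N-1.$$

Here $\xi_k$ is the change made to $\Theta_k$ by update (1), for an arbitrary feature $i_k$ and an arbitrary temperature $t_k\ge0$. The collection $d_k$ is an arbitrary external change, such as a rounding error or a change of $\theta$. Put

$$D=\sum_{k<N}\|d_k\|+\sum_{k<N-1}|t_{k+1}-t_k|.$$

**Theorem 1.** *There is a constant $C$, depending only on $Y$ and $\Delta$, such that every run satisfies*

$$\sum_k\|\xi_k\|\le C\,(\|\Theta_N-\Theta_0\|+D), \tag{2a}$$

$$\sum_k\|\xi_k\|\le C\,(\|\Theta_0\|+t_0+D), \tag{2b}$$

$$\sum_k\|\xi_k\|\le C\,\|\Theta_0\|\qquad\text{if }D=0. \tag{2c}$$

*Proof.* In §4.2 and §4.3. ∎

Consider the case $D=0$ of a constant temperature. By (2a), each arc of the trajectory is at most $C$ times longer than its chord. By (2c), at most $C\|\Theta_0\|/\varepsilon$ updates have size $\varepsilon$ or more, whatever the temperature.

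For $t>0$, it follows that in all but $2C\|\Theta_0\|/(t\varepsilon)$ updates, the mean parameters being averaged already agree within a *factor* $e^\varepsilon$. This includes mean parameters that are exponentially small in $1/t$.

## 4. Descent paths

Let $J$ be a finite set and $V\subseteq\mathbb R^J\setminus\{0\}$ a non-empty finite set of directions. A *descent path* is a sequence $(u_k,t_k)\in\mathbb R^J\times(0,\infty)$, $k=0,\dots,N$, in which each step is of one of two types.

- A *move* has $t_{k+1}=t_k$ and $u_{k+1}=u_k+\alpha_kv_k$, where $\alpha_k>0$, $v_k\in V$ and
$$\langle v_k,\exp(u_{k+1}/t_k)\rangle\le0. \tag{3}$$
Thus it decreases $\sum_je^{u_j/t}$ without passing the minimum on its line.
- A *jump* is arbitrary. Its size is $\|u_{k+1}-u_k\|+|t_{k+1}-t_k|$. For a jump, we put $\alpha_k=0$ and choose any $v_k\in V$.

The *length* of the path is $\ell=\sum_k\alpha_k$. Its *disturbance* $\pi$ is the total size of its jumps.

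**Theorem 2.** *There is a constant $C$, depending only on $V$, such that every descent path satisfies $\ell\le C(\|u_N-u_0\|+\pi)$.*

*Proof.* In appendix A. ∎

### 4.1. Averaging as a sequence of moves

**Lemma 1.** *Let $f^s\in[0,1]^J$ be finitely many non-zero vectors with disjoint supports, with $f^s-f^{s'}\in V$ for $s\ne s'$. Given $u$ and $t>0$, let $M^s=\langle f^s,\exp(u/t)\rangle$, let $\bar M$ be the geometric mean of these numbers, and let $\xi^s=t\log(\bar M/M^s)$. Then moves of total length $\frac12\sum_s|\xi^s|$ lead from $u$ to $u+\sum_s\xi^sf^s$.*

*Proof.* Let $u'=u+\sum_s\zeta^sf^s$, where each $\zeta^s$ lies between $0$ and $\xi^s$. Then $\langle f^s,\exp(u'/t)\rangle$ lies between $M^s$ and $M^se^{\zeta^s/t}$, hence between $M^s$ and $\bar M$. Therefore $\langle f^s-f^{s'},\exp(u'/t)\rangle\le0$ whenever $\xi^s>0>\xi^{s'}$.

Since $\sum_s\xi^s=0$, we can go from $\zeta=0$ to $\zeta=\xi$ by finitely many transfers within such pairs $(s,s')$, staying in the above range. Each transfer is a move. ∎

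### 4.2. Non-zero temperature

We prove Theorem 1 when all $t_k>0$. We may assume $|S|\ge2$. Add a formal feature $0$ with $y_0=1$ and $S_0=S$. Let $J=S\times Y$, and let $f^{s,i}\in\mathbb R^J$ have entry $y_i$ at $(s,y)$ and zero entries outside $\{s\}\times Y$. Take

$$V=\{f^{s,i}-f^{s',i}\mid i\in I\cup\{0\},\ s,s'\in S_i,\ s\ne s'\}.$$

Assign to a collection the vector

$$u(\Theta,t)_{s,y}=\theta^sy+h^s,\qquad h^s=U_t(\Theta)/|S|-F_t(\theta^s).$$

This map is Lipschitz, $u(0,t)=0$, and $\sum_sh^s=0$.

Apply Lemma 1 at $u(\Theta,t)$ to the vectors $f^{s,i}$, $s\in S_i$. The numbers $M^s$ equal $m_{i,t}(\theta^s)$ times a common factor, so the $\xi^s$ of the lemma are those of (1). We arrive at the vector with entries $\theta'^sy+h^s$, where $\Theta'$ is the updated collection.

Now apply Lemma 1 to the vectors $f^{s,0}$. Here $t\log M^s=F_t(\theta'^s)+h^s$ and $t\log\bar M=U_t(\Theta')/|S|$, so we arrive at $u(\Theta',t)$.

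Thus moves lead from $u(\Theta_k,t_k)$ to $u(\Theta_k+\xi_k,t_k)$. One jump then leads to $u(\Theta_{k+1},t_{k+1})$ at temperature $t_{k+1}$, where $t_N=t_{N-1}$. The resulting descent path has $\ell\ge\frac12\sum_k\|\xi_k\|$ and $\pi\le CD$. Theorem 2 gives (2a).

For (2b) and (2c), it suffices to bound $\|u\|$ along the path. The entries of each $v\in V$ sum to zero, so moves preserve $\sum_ju_j$. It is therefore enough to bound $\max_ju_j$ from above. Note that $\|u_0\|\le C\|\Theta_0\|$.

The Lipschitz function $t\log\sum_je^{u_j/t}$ does not increase in moves. Hence $\max_ju_j\le C(\|u_0\|+t_0+\pi)$, which gives (2b).

If $D=0$, then $\sum_j\psi(u_j/t)$ does not increase, where $\psi(z)=e^z-1-z\ge0$. This function is convex, $\psi(0)=0$, and $\psi(z)\le\psi(|z|)$. Hence

$$\psi(u_j/t)\le|J|\,\psi(\|u_0\|/t)\le\psi(|J|\,\|u_0\|/t).$$

So $u_j\le|J|\,\|u_0\|$, which gives (2c).

### 4.3. Zero temperature

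If some $t_k$ are zero, run the same updates from $\Theta_0$, with the same $d_k$, at the temperatures $t_k+\tau$. This does not change $D$. Update (1) is continuous in $(\Theta,t)$ on $t\ge0$ and the run is finite, so the inequalities (2) pass to the limit $\tau\to0^+$. This completes the proof of Theorem 1.

At $u=u(\Theta,t)$ we have $t\log\sum_je^{u_j/t}=U_t(\Theta)/|S|+t\log|S|$. Thus (1) does not increase $U_t$ for $t>0$, and by continuity also for $t=0$. With the limiting update, the restriction to 0-1 features in [1, Theorem 7] is therefore unnecessary.

## 5. Convergence

### 5.1. A strictly decreasing quantity

The bound $U_t$ measures progress poorly. A long step may decrease it by an exponentially small amount, or not at all when $t=0$.

**Theorem 3.** *There is a Lipschitz function $\Phi(\Theta,t)$ on $t\ge0$, with $|\Phi(\Theta,t)|\le C\|\Theta\|$, such that every update $\xi$ of $\Theta$ at temperature $t$ satisfies*

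$$\Phi(\Theta+\xi,t)\le\Phi(\Theta,t)-\|\xi\|.$$

*Proof.* Consider finite sequences of operations that start at $(\Theta,t)$ and end with the zero collection. An operation is either an update $\xi$ at the current temperature, which earns $\|\xi\|$, or a change $(d,\tau)$ of the collection and the temperature, which costs $C(\|d\|+|\tau|)$. Here $C$ is the constant in (2a).

Let $\Phi(\Theta,t)$ be the supremum of the net earnings. A single change gives $\Phi\ge-C\|\Theta\|$, and (2a) gives $\Phi\le C\|\Theta\|$. Prepending a change to a sequence shows that $\Phi$ is Lipschitz. Prepending an update gives the claimed inequality. ∎

### 5.2. Schedules of bounded variation

A *sweep* is a series of updates at a common temperature that visits each feature once, in any order.

**Theorem 4.** *Consider an infinite run from a feasible $\Theta_0$, with $d_k=0$ and $\sum_k|t_{k+1}-t_k|<\infty$. Let $t_\infty=\lim t_k$. Then $\sum_k\|\xi_k\|<\infty$, so $\Theta_k$ converges to some $\Theta_\infty$. Moreover:*

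*(a) If each feature is updated infinitely often, then $\Theta_\infty$ is fixed by all updates at temperature $t_\infty$. If also $t_\infty>0$, it minimizes $U_{t_\infty}$ over feasible collections.*

*(b) If the run consists of sweeps, $t_\infty=0$ and $\sum_kt_k=\infty$, then $\Theta_\infty$ minimizes $U_0$ over feasible collections.*

*Proof.* Finite length follows from (2b). In (a), the limit is fixed because $\xi_k\to0$ and (1) is continuous. For $t>0$, we have $\partial U_t/\partial\theta^s_i=m_{i,t}(\theta^s)$. At a fixed point these numbers agree over $s\in S_i$, so the gradient of the convex function $U_t$ along the feasible set vanishes.

In (b), the lengths of the sweeps are summable but their temperatures are not. So there is a subsequence of sweeps with temperature $t>0$ and length $o(t)$. Let $\Theta$ be the start of such a sweep. Since $n_{i,t}$ is Lipschitz, (1) gives $n_{i,t}(\theta^s)-n_{i,t}(\theta^{s'})=o(t)$ for all $i$ and $s,s'\in S_i$. Hence $m_{i,t}(\theta^s)-m_{i,t}(\theta^{s'})\to0$. By convexity, every feasible $\Theta'$ satisfies

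$$U_t(\Theta')\ge U_t(\Theta)-o(1)\|\Theta'-\Theta\|.$$

In the limit, $U_0(\Theta')\ge U_0(\Theta_\infty)$. ∎

### 5.3. Bounded variation is necessary

**Theorem 5.** *There are $Y$, $\Delta$, $\theta$ and a feature such that, for every bounded schedule, the run that repeatedly updates this feature from a feasible $\Theta_0$ (with $d_k=0$) has finite length only if $\sum_k|t_{k+1}-t_k|<\infty$.*

*Proof.* Let $Y=\{(0,0),(1,0),(1,1)\}$, $S_1=\{1,2\}$, $S_2=\{1\}$ and $\theta=(0,-1)$. We update feature 1, the only shared one. The feasible collections are $\theta^1=(x,-1)$, $\theta^2=(-x,0)$.

For $t>0$, the means $m^1,m^2$ of feature 1 have odds $e^{x/t}(1+e^{-1/t})$ and $2e^{-x/t}$. They agree at

$$x^*(t)=\tfrac t2\left[\log2-\log(1+e^{-1/t})\right].$$

The product of the odds is at most 4, so one of the means is at most $2/3$. Hence $\partial\xi^1/\partial x=-\frac12(2-m^1-m^2)\le-\frac16$, and so $|\xi^1|\ge\frac16|x-x^*(t)|$. By continuity, this holds also for $t=0$ with $x^*(0)=0$.

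Finite length thus implies $\sum_k|x_k-x^*(t_k)|<\infty$, so the sequence $x^*(t_k)$ has bounded variation. The derivative of $x^*$ is $\frac12(\log 2-H_t)$, where $H_t$ is the entropy of the distribution proportional to $(1,e^{-1/t})$. It is bounded away from zero on bounded intervals. Hence $t_k$ has bounded variation. ∎

## 6. Conclusion

The finite length property, known at zero temperature from [3], holds with one constant over the whole range of temperatures and is stable under disturbances. The proof uses only that a sum of exponentials is decreased along finitely many directions without overshooting. Theorem 2 therefore applies as well to exact or damped coordinate minimization of any sum of exponentials of affine functions.

Our results bound the length of the trajectory, but not the number of updates needed to get near its limit. At constant zero temperature, the limit may still be non-optimal. We do not know an explicit constant in Theorem 2, nor whether the theorem holds for all separable strictly convex functions.

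## A. Proof of Theorem 2

On a region of size comparable to $t$, the terms $e^{u_j/t}$ fall into levels of very different magnitude. In §A.1 we analyze a linear model with such levels, with constants independent of how far apart the levels are. In §A.2 we apply it to short descent paths, and in §A.3 we add the short paths up.

Several ingredients have precedents. Lemma 2 combines Cousin's covering argument with power diagrams. Its idea, a piecewise affine barrier whose active slope is accurate up to a tolerance depending on that slope, is not ours. We recall it from work on persistence of mass-action systems [14], where invariant regions of this kind go back to Craciun [13]. For a single level, Lemma 3(a) is essentially the boundedness of successive projections [15, 16], and Lemma 4 is essentially contained in [12]. The functions $G_r$ in §A.3 are smooth counterparts of the sorted sums in [3].

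### A.1. Linear relaxation with separated weights

Fix a product of $L\ge0$ Euclidean spaces, called *levels*, and write its vectors as $\phi=(\phi^1,\dots,\phi^L)$. Weights $w^1,\dots,w^L>0$ define the operator $Q$ that multiplies level $l$ by $w^l$.

**Lemma 2.** *Let $K=K^1\times\dots\times K^L$ be a product of closed balls and $r:K\to(0,\infty)$ any function. There are a finite non-empty set $\Lambda\subseteq K$, radii $0<c^l_\nu\le r(\nu)$ for $\nu\in\Lambda$, and $\eta>0$ with the following property. If $w^{l'}/w^l\le\eta$ for all $l<l'$, if $\phi\in K$, and if $\nu$ minimizes*

$$\sum_l\frac{\|\phi^l-\nu^l\|^2-(c^l_\nu)^2}{w^l} \tag{4}$$

*over $\Lambda$, then $\|\phi^l-\nu^l\|<c^l_\nu$ for all $l$.*

*Proof.* We use induction on $L$, the case $L=0$ being trivial. For each $z\in K^L$, apply the hypothesis to the function $r(\cdot,z)$ on the first $L-1$ levels. This gives a set $\Lambda_z$, radii, and $\eta_z$. Put $c(z)=\min_{\nu'\in\Lambda_z}r(\nu',z)>0$.

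Choose a finite set $Z\subseteq K^L$ such that the open balls with centers $z\in Z$ and radii $c(z)/2$ cover $K^L$. Let $\Lambda$ consist of the points $(\nu',z)$ with $z\in Z$ and $\nu'\in\Lambda_z$. They inherit their first $L-1$ radii, and their last radius is $c(z)$.

Multiply (4) by $w^L$. The first $L-1$ terms are then $O(\eta)$, uniformly in $\phi$ and $\nu$. The last term is at most $-\frac34\min_Zc(z)^2$ for some $\nu$, and it is non-negative whenever $\|\phi^L-z\|\ge c(z)$. So for small $\eta\le\min_Z\eta_z$, a minimizer $(\nu',z)$ has $\|\phi^L-z\|<c(z)$. Further, $\nu'$ minimizes the sum of the first $L-1$ terms over $\Lambda_z$, so the hypothesis gives the other inequalities. ∎

Fix a finite set $P$ of pairs $(a,b)$, where $a$ is a vector, possibly zero, and $b\in\mathbb R$. A *scheme* consists, for $k=0,\dots,N-1$, of pairs $(a_k,b_k)\in P$, weights $w_k^l$ with operators $Q_k$, and step sizes $\lambda_k\ge0$ such that

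$$\lambda_k\langle a_k,Q_ka_k\rangle\le1. \tag{5}$$

For a positive sequence $\rho$, let $\operatorname{var}(\rho)=\max_k\rho_k+\sum_k|\rho_{k+1}-\rho_k|$. For a scheme, let

$$\operatorname{sep}=\sum_{l<l'}\operatorname{var}(w^{l'}/w^l).$$

Reversing a scheme preserves $\operatorname{sep}$. Repeating it $M$ times multiplies $\operatorname{sep}$ by at most $M$.

**Lemma 3.** *There are $C,\eta,\varepsilon>0$, depending only on the levels and on $P$, with the following property. Take any scheme with $\operatorname{sep}\le\eta$ and any reals $\sigma_k$, and define*

$$\phi_0=0,\qquad\phi_{k+1}=\phi_k+\gamma_kQ_ka_k,\qquad\gamma_k=-\lambda_k(\langle a_k,\phi_k\rangle+\sigma_k). \tag{6}$$

*(a) We have $\max_k\|\phi_k\|\le C\max_k|\sigma_k|$.*

*(b) If $|\sigma_k-b_k|\le\varepsilon$ for all $k$, then $\sum_k\gamma_kb_k\le C\sum_l\operatorname{var}(1/w^l)$.*

*Proof.* We first construct a barrier for a given product of balls $K$. For $\nu\in K$, let $g(\nu)$ be the least of 1 and the non-zero numbers among $|\langle a,\nu\rangle+b|$, $(a,b)\in P$. Apply Lemma 2 with

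$$r(\nu)=\frac{g(\nu)}{2+2\max_P\sum_l\|a^l\|}\le\frac12,$$

and take $\eta$ no larger than the value it provides. Put $\varepsilon=\frac12\min_{\nu\in\Lambda}g(\nu)\le\frac12$ and

$$\Gamma_Q(\phi)=\max_{\nu\in\Lambda}\sum_l\frac{\|\phi^l\|^2-\|\phi^l-\nu^l\|^2+(c^l_\nu)^2}{2w^l}.$$

The function indexed by $\nu$ is affine in $\phi$ with gradient $Q^{-1}\nu$. The maximizers are the minimizers of (4). We claim that

$$\Gamma_{Q_k}(\phi_{k+1})+\gamma_kb_k\le\Gamma_{Q_k}(\phi_k)\qquad\text{if }\phi_k,\phi_{k+1}\in K\text{ and }|\sigma_k-b_k|\le\varepsilon. \tag{7}$$

Let $\phi=\phi_k+\tau\gamma_kQ_ka_k$ with $\tau\in[0,1]$. By (5), we have $\gamma_k(\langle a_k,\phi\rangle+\sigma_k)\le0$. If $\nu$ is a maximizer at $\phi$, then Lemma 2 shows that $\langle a_k,\nu\rangle+b_k$ differs from $\langle a_k,\phi\rangle+\sigma_k$ by less than $g(\nu)$. So the former number is either zero or has the same strict sign as the latter. Hence $\gamma_k(\langle a_k,\nu\rangle+b_k)\le0$. For all but finitely many $\tau$, this expression is the derivative of $\Gamma_{Q_k}(\phi)+\tau\gamma_kb_k$ in $\tau$. This proves (7).

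(a) The statement does not involve the numbers $b$, so we set them to zero. We use induction on $L$, the case $L=0$ being trivial.

The first $L-1$ levels of $\phi_k$ obey a recursion (6), with the same $\lambda_k$ and with $\sigma_k+\langle a_k^L,\phi_k^L\rangle$ in place of $\sigma_k$. Condition (5) still holds for them. By the hypothesis, for small $\eta$ there is $R\ge1$ such that these levels have norm at most $R$ as long as $|\sigma_k|\le1$ and $\|\phi_k^L\|\le1$.

Construct the barrier for the product $K$ of the balls of radius $R$ about the origin, and suppose that $|\sigma_k|\le\varepsilon$ for all $k$. By Lemma 2, every $\phi\in K$ satisfies

$$-O(\eta)\le w^L\Gamma_Q(\phi)-\tfrac12\|\phi^L\|^2\le\tfrac18+O(\eta). \tag{8}$$

Suppose that $\|\phi_k^L\|$ reaches 1. Stop at the first step where this happens, and reduce its step size so that the norm is exactly 1. All iterates so far lie in $K$. By (7), the steps do not increase $w^L\Gamma_Q$. This function depends on the weights only through the ratios $w^L/w^l$, and it is Lipschitz in them, uniformly on $K$. So the changes of weights increase it by $O(\eta)$ in total. Now (8) gives $\frac12\le\frac18+O(\eta)$, which is false for small $\eta$.

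Thus $\phi_k\in K$ for all $k$. Since (6) is linear in $\sigma$, part (a) follows by scaling.

(b) By (a), there is a fixed $K$ that contains all $\phi_k$ whenever $|\sigma_k-b_k|\le1$ for all $k$. Construct the barrier for this $K$ and the given $P$, and sum (7) over $k$. On $K$, the function $\Gamma_Q$ is bounded in absolute value by $C\sum_l1/w^l$ and is Lipschitz in the numbers $1/w^l$. This gives (b). ∎

**Lemma 4.** *Let $C,\eta$ be as in Lemma 3, let $M$ be a positive integer, and take a scheme with $\operatorname{sep}\le\eta/M$. If*

$$z_{k+1}=z_k+\beta_ka_k+e_k,\qquad\beta_k=-\lambda_k\langle a_k,Q_kz_k\rangle,$$

*then*

$$\sum_k|\beta_k|\le C\Big(\|z_0\|/M+\|z_N-z_0\|+\sum_k\|e_k\|\Big).$$

*Proof.* Put $\sigma_k=\operatorname{sign}\beta_k$ and run (6) backwards:

$$\phi_N=0,\qquad\phi_k=\phi_{k+1}-\lambda_k(\langle a_k,\phi_{k+1}\rangle+\sigma_k)Q_ka_k.$$

By Lemma 3(a) for the reversed scheme, $\|\phi_k\|\le C$. Further,

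$$\langle\phi_k,z_k\rangle=\langle\phi_{k+1},z_k\rangle+\beta_k(\langle a_k,\phi_{k+1}\rangle+\sigma_k)=\langle\phi_{k+1},z_{k+1}-e_k\rangle+|\beta_k|.$$

Summing gives $\sum_k|\beta_k|\le C(\|z_0\|+\sum_k\|e_k\|)$.

Now add $z_0-z_N$ to the last $e_k$, so that the sequence returns to $z_0$, and repeat it $M$ times. Apply the inequality just proved to the repeated sequence and divide by $M$. ∎

### A.2. Limits of short paths

The function $\alpha\mapsto\langle v,\exp((u+\alpha v)/t)\rangle$ is strictly increasing, so a move can be split into shorter moves. Jumps can be split too. We may therefore view a descent path as a polygon in the space of pairs $(u,t)$ and cut it anywhere.

Consider a sequence of descent paths with

$$t_0=1,\qquad\ell\le1,\qquad\pi\to0. \tag{9}$$

We omit the index of this sequence. All limits and $o(1)$ terms refer to it and are uniform in $k$.

Pass to a subsequence on which every difference $u_{0,j}-u_{0,j'}$ converges in $[-\infty,\infty]$. Grouping the indices whose differences have finite limits partitions $J$ into levels $J_1,\dots,J_n$. Let $h_l$ be one fixed coordinate of $u_0$ from $J_l$, and number the levels so that $h_l-h_{l+1}\to\infty$. Put

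$$x_{k,j}=u_{k,j}-h_l\qquad\text{for }j\in J_l.$$

The polygons $(x_k,t_k)$ have bounded starting points and bounded arc length. Parameterize them on $[0,1]$ at constant speed. By the Arzelà–Ascoli theorem, a further subsequence converges uniformly to a continuous curve $(\bar x(\tau),1)$.

Let $L\ge0$ be maximal such that all coordinates of $\bar x$ in $H=J_1\cup\dots\cup J_L$ are constant.

**Lemma 5.** *Along this subsequence, the following holds.*

*(a) If $H=J$, then $\ell\to0$.*

*(b) If $H\ne J$ and $B=J_{L+1}$, then $\sum_{j\in B}e^{\bar x_j(1)}<\sum_{j\in B}e^{\bar x_j(0)}$.*

*Proof.* We first describe the coordinates in $H$ by a scheme on the levels $J_1,\dots,J_L$. Put $h=0$ in case (a) and $h=h_{L+1}$ in case (b). Define $w_k^l=e^{(h_l-h)/t_k}$ for $l\le L$. As $c\to\infty$, the function $e^{-c/t}$ and its derivative tend to zero uniformly on $t\in[\frac12,2]$. Hence $\operatorname{sep}\to0$, and in case (b) also $\operatorname{var}(1/w^l)\to0$.

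For $j\in H$, let $\bar x_j$ denote the constant value of that coordinate. Put

$$a_{k,j}=e^{\bar x_j/2}\,v_{k,j},\qquad q_{k,j}=e^{-\bar x_j/2}\,e^{x_{k,j}/t_k},\qquad\sigma_k=\sum_{j'\notin H}v_{k,j'}\,e^{(u_{k,j'}-h)/t_k}.$$

The vectors $a_k$ belong to a fixed finite set. The vectors $q_k$ converge uniformly to a fixed vector. Moreover,

$$g_k:=\langle a_k,Q_kq_k\rangle+\sigma_k=e^{-h/t_k}\langle v_k,\exp(u_k/t_k)\rangle.$$

Suppose that step $k$ is a move. Then $g_k<0$. By the mean value theorem,

$$q_{k+1,j}-q_{k,j}=\alpha_ka_{k,j}(1+\zeta_{k,j}),\qquad|\zeta_{k,j}|\le\zeta=o(1).$$

Put $\beta_k=(1-\zeta)\alpha_k$. The terms of $\sigma_k$ can only increase during the move, so (3) implies $g_k+\beta_k\langle a_k,Q_ka_k\rangle\le0$. Thus $\lambda_k=-\beta_k/g_k$ satisfies (5).

If step $k$ is a jump, put $\beta_k=\lambda_k=0$. Then $\|q_{k+1}-q_k\|$ is at most a constant times the size of the jump. Altogether, we have a scheme with

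$$q_{k+1}=q_k+\beta_ka_k+e_k,\qquad\beta_k=-\lambda_k(\langle a_k,Q_kq_k\rangle+\sigma_k),\qquad\sum_k\|e_k\|=O(\zeta\ell+\pi)=o(1). \tag{10}$$

(a) Here $\sigma_k=0$. For every fixed $M$, Lemma 4 gives $(1-\zeta)\ell\le C\|q_0\|/M+o(1)$. Hence $\ell\to0$.

(b) Write $\bar x_B$ for the restriction of $\bar x$ to $B$. Fix $\tau\in(0,1]$ and let $\mu=\exp\bar x_B(\tau)$. We claim that there is $\rho>0$ such that, for all $\tau'<\tau$,

$$\|\bar x_B-\bar x_B(\tau)\|\le\rho\ \text{ on }[\tau',\tau]\quad\Longrightarrow\quad\langle\mu,\bar x_B(\tau)-\bar x_B(\tau')\rangle\le0. \tag{11}$$

Put $b_k=\sum_{j\in B}\mu_jv_{k,j}$. The pairs $(a_k,b_k)$ belong to a fixed finite set $P$, with one pair for each $v\in V$. Let $\varepsilon$ be given by Lemma 3 for this $P$. The levels after $B$ contribute $o(1)$ to $\sigma_k$, so

$$\sigma_k=\sum_{j\in B}v_{k,j}e^{x_{k,j}}+o(1).$$

We can therefore choose $\rho$ so that the premise of (11) implies $|\sigma_k-b_k|\le\varepsilon$ on $[\tau',\tau]$, for all paths late enough in the sequence.

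Restrict the paths to $[\tau',\tau]$ and renumber their steps from zero. Relations (10) remain valid. Define $\phi_k$ and $\gamma_k$ by (6). By Lemma 3, the vectors $\phi_k$ are bounded and $\sum_k\gamma_kb_k\le o(1)$. The vectors $z_k=q_k-Q_k^{-1}\phi_k$ satisfy

$$z_{k+1}=z_k+(\beta_k-\gamma_k)a_k+\big[e_k+(Q_k^{-1}-Q_{k+1}^{-1})\phi_{k+1}\big],\qquad\beta_k-\gamma_k=-\lambda_k\langle a_k,Q_kz_k\rangle.$$

Since $\operatorname{var}(1/w^l)\to0$, the norms of the bracketed terms sum to $o(1)$, and the vectors $z_k$ converge uniformly to a fixed vector. As in (a), Lemma 4 gives $\sum_k|\beta_k-\gamma_k|\to0$. Therefore

$$\langle\mu,\bar x_B(\tau)-\bar x_B(\tau')\rangle=\sum_k\alpha_kb_k+o(1)=\sum_k\gamma_kb_k+o(1)\le o(1),$$

which proves (11).

Let $Z(\tau)=\sum_{j\in B}e^{\bar x_j(\tau)}$. By strict convexity, the conclusion of (11) gives $Z(\tau')\ge Z(\tau)$, with strict inequality if $\bar x_B(\tau')\ne\bar x_B(\tau)$. In particular, every $\tau>0$ has a left neighborhood on which $Z\ge Z(\tau)$.

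It follows that $Z$ is non-increasing. Otherwise $Z(\tau_1)<Z(\tau_2)$ for some $\tau_1<\tau_2$, and the first time after $\tau_1$ at which $Z$ reaches $Z(\tau_2)$ has no such neighborhood.

Finally, take $\tau=1$. Since $\bar x_B$ is continuous and not constant, some $\tau'$ satisfies the premise of (11) with $\bar x_B(\tau')\ne\bar x_B(1)$. Hence $Z(0)\ge Z(\tau')>Z(1)$. ∎

### A.3. Adding up the short paths

*Paths in a small ball are short.* There is $\delta\in(0,\frac12]$ such that

$$t_0=1,\quad\max_k\|u_k-u_0\|\le\delta,\quad\pi\le\delta\quad\Longrightarrow\quad\ell\le1. \tag{12}$$

Otherwise, take counterexamples with $\delta\to0$ and cut them at $\ell=1$. They satisfy (9) and their limit curve is constant, which contradicts Lemma 5(a).

*Leaving the ball decreases an energy.* For $r=1,\dots,|J|$, let

$$G_r(u,t)=t\log\sum_{R\subseteq J,\ |R|=r}\exp\Big(\sum_{j\in R}u_j/t\Big).$$

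The map $G=(G_1,\dots,G_{|J|})$ is Lipschitz and positively homogeneous. Call a path a *window* if $t_0=1$ and $\max_k\|u_k-u_0\|=\|u_N-u_0\|=\delta$. Let $\mathcal G_\epsilon$ be the closure of the set of increments $G(u_N,t_N)-G(u_0,t_0)$ over all windows with $\pi\le\epsilon$. These sets are compact and nested. Let $\mathcal G=\bigcap_{\epsilon>0}\mathcal G_\epsilon$.

We claim that every element of $\mathcal G$ is lexicographically negative, that is, it is non-zero and its first non-zero entry is negative. Such an element is a limit of increments over windows with $\pi\to0$. By (12), these windows eventually satisfy (9). Their limit curve is not constant, so Lemma 5(b) applies. Since $t_N\to1$, we may evaluate $G$ at $t=1$.

- For $r\le|H|$, the sets $R\not\subseteq H$ contribute a vanishing fraction of the sum. The coordinates in $H$ change by $o(1)$, so the increment of $G_r$ tends to zero.
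- For $r=|H|+1$, only the sets $H\cup\{j\}$ with $j\in B$ contribute in the limit. So the increment of $G_r$ tends to $\log Z(1)-\log Z(0)<0$.

This proves the claim. Lexicographically negative vectors form a convex set, so the convex hull of $\mathcal G$ is compact and avoids the origin. Hence there is a vector $\kappa$ with $\langle\kappa,\cdot\rangle\le-2$ on $\mathcal G$. By compactness, $\langle\kappa,\cdot\rangle\le-1$ on $\mathcal G_\epsilon$ for some $\epsilon\in(0,\delta]$. Fix this $\epsilon$ and put $E=\langle\kappa,G\rangle$.

*Summation.* Cut an arbitrary descent path into consecutive pieces. A piece that starts at $(u,t)$ ends as soon as its distance from $u$ reaches $\delta t$ or its disturbance reaches $\epsilon t$. There are finitely many pieces, because the polygon has finite arc length and $t$ is bounded away from zero on it.

Dividing all $u_k$ and $t_k$ by a positive number preserves (3). So by (12), a piece starting at temperature $t$ has length $\ell'\le t$. Let $\pi'$ be its disturbance and $E'$ the increment of $E$ over it.

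- If the piece ends by reaching distance $\delta t$, it is a scaled window. Then $E'\le-t$, so $\ell'+E'\le0$.
- If it ends by reaching $\pi'=\epsilon t$, then $\ell'+E'\le Ct=(C/\epsilon)\pi'$, because $E$ is Lipschitz.
- The last piece may be incom&#8203;plete. It has $\ell'+E'\le Ct\le C(t_0+\pi)$.

Summing over the pieces gives

$$\ell\le E(u_0,t_0)-E(u_N,t_N)+C(\pi+t_0). \tag{13}$$

Finally, close the path by a jump back to $(u_0,t_0)$. This jump has size at most $\|u_N-u_0\|+\pi$. Applying (13) to the closed path repeated $M$ times gives

$$M\ell\le C\big(M\|u_N-u_0\|+2M\pi+t_0\big).$$

Divide by $M$ and let $M\to\infty$. Since $\delta$, $\epsilon$ and $\kappa$ depend only on $V$, Theorem 2 follows. ∎

## References

[1] T. Werner. Revisiting the decomposition approach to inference in exponential families and graphical models. Research report, Czech Technical University in Prague, 2009.

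[2] M. Wainwright, T. Jaakkola, A. Willsky. A new class of upper bounds on the log partition function. *IEEE Trans. Inf. Theory*, 2005.

[3] V. Voráček, T. Werner. Convergence of some convex message passing algorithms to a fixed point. *ICML*, 2024. arXiv:2403.07004.

[4] Z.-Q. Luo, P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *J. Optim. Theory Appl.*, 1992.

[5] O. Meshi, T. Jaakkola, A. Globerson. Convergence rate analysis of MAP coordinate minimization algorithms. *NIPS*, 2012.

[6] J. N. Lee, A. Pacchiano, M. I. Jordan. Convergence rates of smooth message passing with rounding in entropy-regularized MAP inference. arXiv:1907.01127.

[7] B. Savchynskyy, S. Schmidt, J. Kappes, C. Schnörr. Efficient MRF energy minimization via adaptive diminishing smoothing. *UAI*, 2012. arXiv:1210.4906.

[8] L. Chizat. Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620.

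[9] D. Lipinski, M. Buze. Convergence of potential-preserving annealed Sinkhorn algorithm. arXiv:2611.30984.

[10] J.-B. Baillon, R. Cominetti. A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming. *J. Funct. Anal.*, 2001.

[11] J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 2022.

[12] C. S. Güntürk, N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint, 2019.

[13] G. Craciun. Toric differential inclusions and a proof of the global attractor conjecture. arXiv:1501.02860.

[14] OpenAI. Preprint on boundedness and persistence of weakly reversible mass-action systems, 2026. Cited from memory; no result from it is used.

[15] R. Aharoni, P. Duchet, B. Wajnryb. Successive projections on hyperplanes. *J. Math. Anal. Appl.*, 1984.

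[16] R. Meshulam. On products of projections. *Discrete Math.*, 1996.
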